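# Leader Selection for Meeting a Convergence Error Bound: Hardness of Approximation and a Corrected Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how few leaders suffice to bring the $\ell^p$ convergence error metric of Clark, Bushnell and Poovendran below a bound $\alpha$ at a given time, in a weighted network of $n$ nodes. The greedy algorithm has been stated to have approximation ratio $1+\ln(\hat\epsilon_{\max}/\alpha)$, where $\hat\epsilon_{\max}$ is the largest error of a single leader. For every fixed rational $p\ge1$, we show that this statement is false, and that no polynomial-time algorithm has this guarantee unless P = NP. Even for symmetric weights and $\hat\epsilon_{\max}/\alpha\le1+o(1)$, every constant ratio is NP-hard to achieve, and a ratio $(\ln n)^c$, for some $c>0$, would give quasi-polynomial algorithms for NP. For directed networks and unrestricted $\alpha$, every polylogarithmic ratio is NP-hard to achieve. We also prove that the greedy ratio is at most $3+\ln(n\hat\epsilon_{\max}/\alpha)$ for $\alpha\le\hat\epsilon_{\max}$, and construct directed networks with $\hat\epsilon_{\max}/\alpha\to1$ that attain this bound asymptotically.**

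## I. Introduction

In a leader-follower system, a few nodes hold a desired state and the others approach it by averaging with their neighbors. Each leader has to be controlled directly, so a designer who needs a certain accuracy by a deadline would like to use as few leaders as possible.

Clark, Bushnell and Poovendran [1] introduced an error metric $\hat\epsilon(S)$ for this problem and proved that it is supermodular in the leader set $S$. They gave two guarantees for greedy selection. The first, for a fixed number of leaders, bounds the error up to an additive term. The second states that the greedy algorithm meets a bound $\alpha$ with at most $1+\ln(\hat\epsilon_{\max}/\alpha)$ times the minimum number of leaders [1, Theorem 7], [2, Theorem 5]. It is derived from Wolsey's theorem on submodular cover [3].

We know of no inapproximability result for this metric, although there are several for nearby problems. Minimizing an expected absorption time is NP-hard [4], and meeting a discounted hitting requirement at every node is APX-hard [5]. Minimal reachability is hard to approximate within an almost polynomial factor [6], but its objective is not supermodular. Length-bounded cut has no constant approximation under the Unique Games Conjecture [7], a proof of which has been announced in [8]. The reductions below use only Label Cover.

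In this paper, we ask what guarantee is possible for the minimum number of leaders. The network is static and weighted, the deadline and $\alpha$ are part of the input, and $p\ge1$ is a fixed rational number. We obtain three results.

1. For undirected networks with $\hat\epsilon_{\max}/\alpha\le1+o(1)$, approximation within any constant is NP-hard. A ratio $(\ln n)^c$, for some absolute $c>0$, is impossible unless NP has algorithms with running time $m^{O(\log\log m)}$ on inputs of length $m$ (Theorem 3). The stated guarantee would give a ratio of $1+o(1)$ here.
2. For directed networks, where we allow $\alpha$ to be exponentially small, approximation within any power of $\ln n$ is NP-hard. A ratio $2^{(\ln n)^{1-\zeta}}$, for any $\zeta\in(0,1)$, is impossible unless NP has quasi-polynomial algorithms. Both statements hold even if the error may exceed $\alpha$ by a factor $2^{n^{1/30}}$ (Theorem 2).
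3. For $\alpha\le\hat\epsilon_{\max}$, the greedy ratio is at most $3+\ln(n\hat\epsilon_{\max}/\alpha)$. It equals $(1+o(1))\ln n$ on a family of directed networks with $\hat\epsilon_{\max}/\alpha\to1$ (Theorems 4 and 5). This refutes the stated guarantee unconditionally.

The error is determined by a random walk, and the main obstacle to a reduction is that the walk has no memory. When it passes a node shared by several constraints, it forgets which constraint it was testing. We use the deadline to supply this memory. Walks that leave their starting nodes at different rates must take different routes if they are to survive until the deadline.

Our combinatorial gadget adapts the series-parallel encoding of constraints used for label cut [9]. Keeping the paths of different commodities apart is also central to the directed multicut reduction of Chuzhoy and Khanna [10], who do so by enlarging the graph with labels. The new ingredients here are the separation of routes by decay rate and its realization with symmetric weights.

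Section II gives the model and background. Section III proves the hardness results, and Section IV treats the greedy algorithm. Section V concludes.

## II. System Model and Background

This section defines the selection problem and the combinatorial problem from which we reduce.

### A. Network Model

A network has a node set $V$ with $|V|=n$ and weights $W_{ij}\ge0$ whose support is strongly connected. It is *undirected* if $W$ is symmetric. The nodes of a set $S$ are leaders and hold the desired state. Each follower obeys $\dot x_i=\sum_jW_{ij}(x_j-x_i)$.

Let $X$ be the continuous-time random walk that jumps from $i$ to $j$ at rate $W_{ij}$, and let $T_S$ be its hitting time of $S$. For a deadline $t$, put

$$g_{ij}(S)=\Pr\nolimits_i(X(t)=j,\ T_S>t),\qquad h_i(S)=\Pr\nolimits_i(T_S>t).$$

The error metric of [1, Eq. (15)] and [2, Eq. (5)] is

$$\hat\epsilon(S)=\sum_{i\notin S}\Big(\sum_{j\notin S}g_{ij}(S)^p+h_i(S)^p\Big).$$

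It is nonincreasing, and it is supermodular by [1, Theorem 5]. We write $\hat\epsilon_{\max}=\max_v\hat\epsilon(\{v\})$. Since $h_i=\sum_jg_{ij}$,

$$\|h(S)\|_p^p\le\hat\epsilon(S)\le2\|h(S)\|_p^p\le2n.\tag{1}$$

*Definition 1:* In the *minimum-leader problem*, the input consists of rational $W$, $t$ and $\alpha>0$, written in binary. The goal is to minimize $|S|$ subject to $\hat\epsilon(S)\le\alpha$. The optimum is denoted $k^*$.

### B. Background – Projection Games

A *projection game*, or Label Cover instance, is a bipartite multigraph without isolated vertices, together with a label set $\{1,\dots,R\}$. Each edge $f=(u,v)$ carries a map $\pi_f$ from a nonempty set of labels to labels. A labeling $\sigma$ satisfies $f$ if $\pi_f(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges satisfied by one labeling. We denote the maximum degree by $D$. The following results are known.

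*Theorem 1:* (a) [11], [12] There is $c_0>0$ with the following property. For every integer $r\ge1$, a 3SAT formula of length $m$ can be converted in time $m^{O(r)}$ into a projection game with $R\le7^r$ and $D\le5^r$. The value is 1 if the formula is satisfiable and at most $2^{-c_0r}$ otherwise.

(b) [13, Corollary 1.4] For every constant $b>0$, it is NP-hard to decide whether a projection game of size $m$, with $R\le m$, has value 1 or value at most $(\log m)^{-b}$.

We use these results through a cut problem in acyclic graphs.

*Definition 2:* A *colored graph of order $d$* is a directed multigraph with the following structure.

- Its nodes are *sources* at level $0$, *gates* at levels in $\{1,\dots,d-1\}$, and *sinks* at level $d$.
- Every arc leads to a strictly higher level. All in-degrees and out-degrees are at most $d$.
- Every arc and every source has a color in $\{1,\dots,d\}$. Arcs leaving a source have the color of that source.

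A set of gates *blocks* a source $s$ if it meets every path from $s$ to a sink whose arcs all have the color of $s$.

*Lemma 1:* Given a projection game and an integer $d\ge12R^2D^2$, one can construct in polynomial time an integer $k\ge1$ and a colored graph of order $d$. Its number of nodes $N$ does not depend on $d$, and the following hold.

- **(Yes)** If the value is 1, some set of $k$ gates blocks every source.
- **(No)** If the value is at most $\delta$ and $\beta=(512\delta)^{-1/2}$, then $\beta k<N$, and every set of at most $\beta k$ gates leaves at least $N/d$ sources unblocked.

The proof is in Section VI.

## III. Hardness of Leader Node Selection

We turn a colored graph into a network in which a walk from an unblocked source is far more likely to survive until the deadline than it would be if all sources were blocked. We then equalize the contributions of the different colors. This is done by delays in directed networks and by numbers of nodes in undirected networks.

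Throughout the section, $d\ge d_0$ for a sufficiently large constant $d_0$ that depends only on $p$.

### A. Construction of the Network

Fix a colored graph of order $d$ with $N$ nodes. Set

$$\rho=1+\tfrac1{20d},\quad K=20d^3,\quad H=d^6,\quad t=d^{13},\quad M=2Nt.$$

For each color $i$, let $z_i=2\rho^{2i}$ and $\lambda_i=1-1/z_i$. Then

$$\rho^K\ge2^{d^2},\qquad 2<z_i<\tfrac{20}9,\qquad 0.5<\lambda_1<\dots<\lambda_d<0.55.\tag{2}$$

We first define directed *links* with rates $F_{uv}$.

- An arc of color $j$ that climbs $b$ levels is replaced by a *line*, which is a path of $Kjb$ links through new nodes. Each link has rate $\frac12\rho^{-j}$. The rate of the first link is then multiplied by $1/d$, and also by $\rho^{-Kdj^2}$ if the line starts at a source.
- Each sink starts a *tail*, which is a path of $d^2$ links through new nodes. Each link has rate $3/4$.

Let $Y$ be the resulting node set. The links form an acyclic graph with in-degrees at most $d$. Each of its paths has at most $1+Kd^2+d^2\le H$ nodes, and $|Y|\le Nd^8$. The rates leaving any node sum to at most $3/4$, and those leaving a source sum to at most $1/2$.

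We also allow *backward rates* $B_{uv}\ge0$. They are nonzero only if $v\to u$ is a link, and they satisfy

$$\textstyle\sum_vB_{uv}\le5^{-H}\quad\text{for all }u.\tag{3}$$

Put $Q_{uv}=F_{uv}+B_{uv}$. Let $q_u=\lambda_j$ if $u$ is a source of color $j$, and $q_u=1$ otherwise. Add a *ground* node $o$, and set $Q_{uo}=q_u-\sum_{v\in Y}Q_{uv}>0$.

A *realization* is a network with $n_v$ copies of each $v\in Y\cup\{o\}$. Here $n_v=1$ for the gates and for $o$, and $n_v\ge M$ for all other nodes. Each gate $u$ has a speed $\kappa_u\ge1$, and $\kappa_u=1$ for the other nodes. If $x$ is a copy of $u\in Y$ and $y$ is a copy of $v$, the weight is

$$W_{xy}=\kappa_uQ_{uv}/n_v.\tag{4}$$

Thus the walk leaves $x$ at rate $\kappa_uq_u$, and with probability $Q_{uv}/q_u$ it moves to a uniformly random copy of $v$. The weights leaving $o$ will be specified later. They have no effect when $o$ is a leader.

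For a path $P$ of $|P|$ links, let $F(P)$ be the product of its rates. We call $z_i^{|P|}F(P)$ its *$i$-weight*. Apart from the extra factor at a source, a line of color $j$ that climbs $b$ levels has $i$-weight

$$d^{-1}\big(\rho^{2i-j}\big)^{Kjb}=d^{-1}\,\rho^{Kbi^2}\,\rho^{-Kb(i-j)^2}.\tag{5}$$

The factors $\rho^{Kbi^2}$ have the same product along every source-to-sink path. The last factor penalizes each line whose color differs from $i$.

### B. Estimates for the Random Walk

Let $\Gamma_\ell$ be a sum of $\ell$ independent exponential variables of rate 1. If $\lambda=1-1/z$, a change of variables and Markov's inequality give

$$\mathbf E\,e^{\lambda\Gamma_\ell}=z^\ell,\qquad \mathbf E\big[e^{\lambda\Gamma_\ell};\,\Gamma_\ell\le\tau\big]=z^\ell\Pr(z\Gamma_\ell\le\tau)\ge\tfrac12z^\ell\ \text{ for }\tau\ge2z\ell.\tag{6}$$

Intuitively, each extra step multiplies the survival probability from a source of color $i$ by $z_i$. The surviving walks therefore favor paths of large $i$-weight. The next two lemmas make this precise for every realization.

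*Lemma 2:* Let $S$ consist of $o$ and at most $N$ other nodes. Let $s$ be a source of color $i$ that the gates in $S$ do not block, and let $x\notin S$ be a copy of $s$. Then

$$\Pr\nolimits_x(T_S>\tau)\ge e^{d^2/3}e^{-\lambda_i\tau}\qquad\text{for }t/2\le\tau\le t.$$

*Proof:* Let $P$ follow lines of color $i$ from $s$ to a sink, avoiding the gates in $S$, and then follow the whole tail. Put $\ell=|P|$. There are at most $d$ lines, and together they climb exactly $d$ levels. By (5), the powers of $\rho$ cancel the source factor, so

$$z_i^\ell F(P)\ge d^{-d}(3z_i/4)^{d^2}\ge d^{-d}(3/2)^{d^2}.$$

For each link $u\to v$ of $P$, a jump from a copy of $u$ lands on a follower copy of $v$ with probability at least $F_{uv}(1-N/M)$. Since $N/M=1/(2t)$ and $\ell\le t$, the first $\ell$ jumps follow $P$ through followers with probability at least $F(P)/2$.

Given these jumps, the holding times are independent and exponential. The first has rate $\lambda_i$, and at least $\ell-d$ of the next $\ell$ have rate 1. Since $2z_iH\le t/2$, (6) shows that the conditional probability of $T_S>\tau$ is at least

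$$\mathbf E\big[e^{-\lambda_i(\tau-\Gamma_{\ell-d})};\,\Gamma_{\ell-d}\le\tau\big]\ge\tfrac12z_i^{\ell-d}e^{-\lambda_i\tau}.$$

The product of the two bounds is at least $\frac14(3d)^{-d}(3/2)^{d^2}e^{-\lambda_i\tau}$. This proves the lemma, because $\ln(3/2)>1/3$. ■

For the opposite estimate, suppose that a set $C$ of gates blocks every source, and let $S=C\cup\{o\}$. Let $A_i$ be the set of copies of sources of color $i$. For $1\le i\le d+1$, let $U_i$ be the set of followers outside $A_1\cup\dots\cup A_{i-1}$. In particular, $U_{d+1}$ contains no copy of a source. Let $\phi_i(x,\tau)$ be the probability that the walk from $x$ lies in $U_i$ throughout $[0,\tau]$.

*Lemma 3:* Put $\gamma=e\,dHt=e\,d^{20}$, and let $0\le\tau\le t$. For every node $x$,

$$\phi_{d+1}(x,\tau)\le e\,4^He^{-3\tau/4}.\tag{7}$$

If $i\le d$ and $x$ is a copy of a source of color at least $i$, then

$$\phi_i(x,\tau)\le\gamma e^{-\lambda_i\tau},\qquad \sum_yW_{xy}\phi_i(y,\tau)\le\frac\gamma t\,e^{-\lambda_i\tau}.\tag{8}$$

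*Proof:* We use a standard comparison. Suppose that $Z\subseteq Y$, $\theta\ge0$, and $\psi:Z\to[1,\infty)$ satisfy

$$\sum_{v\in Z}Q_{uv}\psi(v)-q_u\psi(u)\le-\theta\psi(u)\qquad(u\in Z).\tag{9}$$

Extend $\psi$ to the copies of nodes of $Z$, and let $G$ be the generator of the walk killed on leaving these copies. By (4) and $\kappa_u\ge1$, we have $G\psi\le-\theta\psi$. The matrix $e^{\tau G}$ is nonnegative, so the survival probabilities satisfy

$$e^{\tau G}\mathbf 1\le e^{\tau G}\psi\le e^{-\theta\tau}\psi.\tag{10}$$

Let $Z_0$ be the set of non-source nodes in $Y\setminus C$. For $z\in[2,4]$ and $u\in Z_0$, define $\psi(u)=\sum_Pz^{|P|}F(P)$. The sum is over all paths of links that start at $u$ and avoid $C$, including the empty path. Then

$$1\le\psi(u)\le\sum_{\ell<H}z^\ell\le4^H,\qquad \psi(u)=1+z\sum_{v\in Z_0}F_{uv}\psi(v).$$

If $\psi\le4^H$ on $Z$, then by (3) the backward rates add at most $(4/5)^H\le1/t$ to the left side of (9). Hence (9) holds at each $u\in Z_0$ with $\theta=1-1/z-1/t$. This is true for $Z=Z_0$, and it stays true if we add sources with values of $\psi$ at most $4^H$. Taking $z=4$ and $Z=Z_0$ gives (7).

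Now take $z=z_i$, and let $s$ be a source of color $j\ge i$. We claim that

$$\textstyle\sum_vF_{sv}\psi(v)\le dH.\tag{11}$$

The left side is at most the total $i$-weight of the nonempty paths from $s$ that avoid $C$. Consider such a path that enters exactly $l$ lines. By (5), a nonempty initial part of a line climbing $b$ levels has $i$-weight at most $d^{-1}\rho^{Kbi^2}$, apart from the source factor. If the path uses no link of a tail, its $i$-weight is therefore at most

$$d^{-l}\rho^{Kd(i^2-j^2)}\le d^{-l}.$$

If the path does use a tail, it has traversed a whole line of color other than $i$. For $j>i$ the first line is such a line, and for $j=i$ one exists because $C$ blocks $s$. This line contributes a further factor of at most $\rho^{-K}\le2^{-d^2}$. The tail contributes at most $(3z_i/4)^{d^2}\le2^{d^2}$. So the $i$-weight is again at most $d^{-l}$.

At most $d^lH$ paths enter exactly $l$ lines, and $l\le d$. This proves (11).

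Add the sources of color at least $i$ to $Z_0$, and give them the value $\psi=dHt\le4^H$. Sources have no backward rates, and $\lambda_j\ge\lambda_i$. By (11), condition (9) thus holds at these sources with $\theta=\lambda_i-1/t$. Then (10) gives $\phi_i(y,\tau)\le e\,\psi(y)e^{-\lambda_i\tau}$ for $y\in U_i$. Together with (11), this yields both parts of (8). ■

### C. Directed Networks

*Theorem 2:* Fix a rational $p\ge1$, and consider the minimum-leader problem on strongly connected directed networks with weights in $[0,1]$ and $t\le n$.

(a) For every constant $a$, approximation within $(\ln n)^a$ is NP-hard.

(b) For every $\zeta\in(0,1)$, no polynomial-time algorithm has ratio $2^{(\ln n)^{1-\zeta}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log m)^{O(1)}})$.

Both statements hold even if the returned set only has to satisfy $\hat\epsilon(S)\le2^{n^{1/30}}\alpha$.

*Proof:* Apply Lemma 1 with $d=\max\{d_0,12R^2D^2,N\}$. Take the realization with $B=0$, all speeds equal to 1, and $M$ copies of every node other than the gates and $o$.

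For each color $i$, choose an integer $L_i$ with

$$e^{(\lambda_i-1/2)t}\le z_i^{L_i}\le3e^{(\lambda_i-1/2)t}.\tag{12}$$

By (2), such an integer exists and satisfies $1\le L_i\le t/13$. In front of each source of color $i$, place a *feeder* of $L_i$ groups of $M$ new nodes. Each node in a group has weight $1/M$ to each node of the next group, and the last group points in the same way to the copies of the source.

Give $o$ weight 1 to every other node, so that the network is strongly connected. A walk that starts in the realization cannot enter a feeder before hitting $o$, so Lemmas 2 and 3 still apply. The number of nodes satisfies

$$t\le n\le NMd^{14}\le2d^{29}.$$

Choose a power of two $\alpha$ between $2^dNMe^{-pt/2}$ and $2^{d+2}NMe^{-pt/2}$. All of the data can be computed in time polynomial in $d$.

In the Yes case, take $S=C\cup\{o\}$, where $C$ is a set of $k$ gates that blocks every source. Since $B=0$, a walk in the realization never jumps to a source before time $T_S$. At non-source nodes of the realization, (7) therefore gives $h_x\le e^{-t/2}$. For $x\in A_i$, (8) gives $\Pr_x(T_S>\tau)\le\gamma e^{-\lambda_i\tau}$ for $0\le\tau\le t$, and this bound is trivial for $\tau<0$. If $x$ lies $l$ steps before a source of color $i$, with $0\le l\le L_i$, then (6) and (12) give

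$$h_x\le\gamma\,\mathbf E\,e^{-\lambda_i(t-\Gamma_l)}=\gamma z_i^le^{-\lambda_it}\le3\gamma e^{-t/2}.$$

By (1), $\hat\epsilon(S)\le2NMd^{14}(3\gamma)^pe^{-pt/2}\le\alpha$. Hence $k^*\le k+1\le2k$.

In the No case, let $|S|\le\beta k$. We add $o$ to $S$, which cannot increase the error. At least $N/d$ sources are unblocked. For each of them, the first group of the feeder contains at least $M/2$ followers.

Let $x$ be such a follower, and let $i$ be the color of its source. With probability at least $1/2$, the walk from $x$ passes through followers to a follower copy of the source. The travel time is distributed as $\Gamma_{L_i}$, independently of the jumps. Since $2z_iL_i\le t/2$, Lemma 2, (6) and (12) give

$$h_x\ge\tfrac12e^{d^2/3}\,\mathbf E\big[e^{-\lambda_i(t-\Gamma_{L_i})};\,\Gamma_{L_i}\le t/2\big]\ge\tfrac14e^{d^2/3}e^{-t/2}.$$

It follows that

$$\hat\epsilon(S)\ge\frac{NM}{2d}\,4^{-p}e^{pd^2/3}e^{-pt/2}>2^d\alpha\ge2\cdot2^{n^{1/30}}\alpha.\tag{13}$$

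An algorithm with ratio at most $\beta/2$ thus returns at most $\beta k$ leaders in the Yes case and more than $\beta k$ in the No case.

For (a), use Theorem 1(b) with $b=2a+2$. Then $n=m^{O(1)}$ and $\beta=\Omega((\log m)^{a+1})$. For (b), use Theorem 1(a) with $r=\lceil(\log m)^{1/\zeta}\rceil$. Then $\ln n=O(r\log m)$, so $(\ln n)^{1-\zeta}=o(r)$, whereas $\log\beta=\Omega(r)$. In both cases, $\beta/2$ exceeds the stated ratio for large $m$. ■

The same networks limit any multiplicative version of the fixed-budget guarantee in [1, Theorem 6].

*Corollary 1:* Fix a rational $p\ge1$ and a constant $a$. Unless P = NP, no polynomial-time algorithm, given a directed network, $t$ and $k'$, always finds at most $k'(\ln n)^a$ leaders whose error is within a factor $2^{n^{1/30}}$ of the least error of $k'$ leaders.

*Proof:* Run the algorithm on the networks of part (a) with $k'=k+1$. The resulting error is at most $2^{n^{1/30}}\alpha$ in the Yes case, and more than twice this in the No case by (13). Since $t\le n$ and the weights are at most 1, the Taylor series of the matrix exponential computes the error to the required accuracy in polynomial time. ■

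### D. Undirected Networks

With symmetric weights, the walk can be pushed forward by making each group of copies much larger than the groups before it. We must then control the many walks that start in these large groups and move backward. Symmetry lets us count them using the forward estimate (8).

*Theorem 3:* Fix a rational $p\ge1$, and consider the minimum-leader problem on connected, weighted, undirected networks with $\hat\epsilon_{\max}\le(1+2n^{-1/2})\alpha$.

(a) Approximation within any constant factor is NP-hard.

(b) There is an absolute constant $c>0$ such that no polynomial-time algorithm has ratio $(\ln n)^c$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(m^{O(\log\log m)})$.

*Proof:* Apply Lemma 1 with $d=\max\{d_0,12R^2D^2\}$. Give each source $s$ of color $i$ an integer mass

$$Me^{p\lambda_it}\le\mu_s\le2Me^{p\lambda_it},\tag{14}$$

and let $\bar\mu$ be the largest of these masses. For any other $v\in Y$, let $\ell(v)\le H$ be the largest number of nodes on a path of links ending at $v$, and set $\mu_v=\bar\mu\,6^{H\ell(v)}$.

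For each link $u\to v$ we have $\mu_u/\mu_v\le6^{-H}$, and we define $B_{vu}=\mu_uF_{uv}/\mu_v$. Condition (3) holds because $d\,6^{-H}\le5^{-H}$. Give each gate $v$ the speed $\kappa_v=\mu_v$, and give every other $v\in Y$ exactly $n_v=\mu_v$ copies. Then (4) becomes

$$W_{xy}=\frac{\mu_uQ_{uv}}{n_un_v},$$

which is symmetric for $u,v\in Y$. Setting $W_{ox}=W_{xo}$ gives a connected undirected network. Since $H^2=t/d$, its number of nodes $n'$ satisfies

$$n'\le1+Nd^8\cdot2Me^{0.55pt}\,6^{H^2}\le NMe^{0.6pt}.\tag{15}$$

Put $\alpha'=2^dNM$.

In the No case, let $S$ consist of $o$ and at most $\beta k$ other nodes. At least $N/d$ sources are unblocked, and at least half of the copies of each are followers. Lemma 2 and (14) give

$$\hat\epsilon(S)\ge\frac{NM}{2d}e^{pd^2/3}>2\alpha'.\tag{16}$$

In the Yes case, let $S=C\cup\{o\}$, where $C$ is a set of $k$ gates that blocks every source. We classify the surviving walks by the least color of a source that they visit. For $i\le d$, let $h_x^{(i)}$ be the probability that the walk from $x$ stays in $U_i$ during $[0,t]$ and visits $A_i$ in that time. Let $h_x^{(d+1)}=\phi_{d+1}(x,t)$. Then $h=\sum_{i=1}^{d+1}h^{(i)}$. By (7) and (15),

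$$\|h^{(d+1)}\|_p^p\le n'(e4^H)^pe^{-3pt/4}\le NM.\tag{17}$$

Fix $i\le d$. We first show that

$$\|h^{(i)}\|_\infty\le\gamma e^{-\lambda_it}.\tag{18}$$

At a copy of a source, $h_x^{(i)}$ is either zero or bounded by (8). A walk from any other follower must first jump to a copy of a source. No gate is adjacent to a source, so such jumps have total rate at most $5^{-H}$. Conditioning on the time $\tau$ of the first one, and using (7) and (8), gives

$$h_x^{(i)}\le\int_0^te\,4^He^{-3\tau/4}\cdot5^{-H}\cdot\gamma e^{-\lambda_i(t-\tau)}\,d\tau\le e\,t\,(4/5)^H\gamma e^{-\lambda_it}.$$

This proves (18).

Next we bound $\|h^{(i)}\|_1$. Let $P_\tau$ be the transition kernel of the walk killed on leaving $U_{i+1}$. For $x\in U_{i+1}$, conditioning on the first entrance to $A_i$ gives

$$h_x^{(i)}=\int_0^t\sum_{y\in U_{i+1}}\sum_{s\in A_i}P_\tau(x,y)\,W_{ys}\,\phi_i(s,t-\tau)\,d\tau.$$

Both $W$ and $P_\tau$ are symmetric. Thus $\sum_xP_\tau(x,y)=\phi_{i+1}(y,\tau)\le\phi_i(y,\tau)$, and (8) yields

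$$\sum_{x\in U_{i+1}}h_x^{(i)}\le\sum_{s\in A_i}\int_0^t\Big(\sum_yW_{sy}\phi_i(y,\tau)\Big)\phi_i(s,t-\tau)\,d\tau\le|A_i|\gamma^2e^{-\lambda_it}.$$

Adding the nodes of $A_i$ gives $\|h^{(i)}\|_1\le2|A_i|\gamma^2e^{-\lambda_it}$. By (14), $|A_i|\le2NMe^{p\lambda_it}$. With (18), we obtain

$$\|h^{(i)}\|_p^p\le\|h^{(i)}\|_\infty^{p-1}\|h^{(i)}\|_1\le4NM\gamma^{p+1}.$$

This bound, (17), (1) and the triangle inequality imply

$$\hat\epsilon(S)\le8(d+1)^p\gamma^{p+1}NM\le\alpha'.\tag{19}$$

It remains to bring the error bound close to $\hat\epsilon_{\max}$. Add $J=(n')^2$ nodes, each joined only to $o$, with symmetric weight $1/(ptJ)$. Set $\alpha=2J+\alpha'$. When $o$ is a leader, each new follower contributes $2e^{-1/J}\in[2-2/J,\,2]$ to the error, and all other contributions are unchanged.

In the Yes case, (19) now gives $k^*\le k+1\le2k$. In the No case, (16) shows that every $S$ with $|S|\le\beta k$ satisfies

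$$\hat\epsilon(S)\ge\hat\epsilon(S\cup\{o\})>2J-2N-2+2\alpha'>\alpha.$$

A ratio of $\beta/2$ therefore distinguishes the two cases. The network has $n=J+n'$ nodes, so (1) gives $\hat\epsilon_{\max}/\alpha\le1+1/n'\le1+2n^{-1/2}$. By (15), it can be constructed in time polynomial in $N$ and $e^t$.

For (a), use Theorem 1(a) with a large constant $r$. Then $t$ is constant, and $\beta$ can be made arbitrarily large.

For (b), take $r=\lfloor c_1\log\log m\rfloor$, where the absolute constant $c_1>0$ is small enough that $t=d^{13}\le\log m$ for large $m$. The construction takes time $m^{O(\log\log m)}$, so $\ln n\le(\log m)^2$ for large $m$. Also, $\beta/2\ge(\log m)^{2c}$ for an absolute constant $c>0$. Hence $\beta/2\ge(\ln n)^c$. ■

## IV. Worst-Case Study of the Greedy Algorithm

The greedy algorithm of [1] starts with $S_0=\emptyset$. While $\hat\epsilon(S_j)>\alpha$, it forms $S_{j+1}$ by adding a node that gives the largest decrease in error. Let $S'$ be its output.

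Wolsey's theorem [3] concerns reaching the maximum value of a submodular function. For a target $\alpha>0$, it must be applied after replacing $\hat\epsilon$ by $\max\{\hat\epsilon,\alpha\}$. The denominator inside the logarithm is then $\hat\epsilon(S_j)-\alpha$, where $S_j$ is the last infeasible set. The proof in [2] uses $\hat\epsilon(S_j)$ in its place. The standard greedy argument (see, e.g., [14]), with one additional step at the end, gives a valid bound.

*Theorem 4:* For every network, every $p\ge1$ and $0<\alpha\le\hat\epsilon_{\max}$, we have $k^*\ge1$ and

$$|S'|\le k^*\ln\big(n\hat\epsilon_{\max}/\alpha\big)+3.$$

*Proof:* The first leader reduces the error by at least 1, so $\hat\epsilon(\emptyset)>\hat\epsilon_{\max}$ and $k^*\ge1$. By monotonicity and supermodularity, for any nonempty set $T$, the step from $S_j$ reduces the error by at least $(\hat\epsilon(S_j)-\hat\epsilon(T))/|T|$.

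Put $\Delta_j=\hat\epsilon(S_j)-\alpha$, and suppose that $\Delta_j>0$. Taking $T$ to be optimal gives $\Delta_{j+1}\le(1-1/k^*)\Delta_j$. Taking $T=V$ gives $\Delta_{j+1}<\Delta_j-\alpha/n$.

Since $\Delta_1\le\hat\epsilon_{\max}$, after $1+\lceil k^*\ln(n\hat\epsilon_{\max}/\alpha)\rceil$ steps either the algorithm has stopped or $\Delta_j\le\alpha/n$. In the second case, one more step suffices. ■

The factor $n$ inside the logarithm is needed, and its exponent cannot be lowered. The example below adapts the classical bad instances for greedy set cover [15].

*Theorem 5:* For every $p\ge1$, there is a sequence of instances on strongly connected directed networks with $n\to\infty$ and $\alpha<\hat\epsilon_{\max}\le(1+o(1))\alpha$, on which $|S'|/k^*=(1+o(1))\ln n$.

*Proof:* For an integer $k\ge2$, set

$$r=k^2,\qquad m=\lceil4r^{p+1}(1-1/k)^{-r}\rceil,\qquad J=k^2m.$$

Let $\xi=(1-1/k)^{1/p}$, and let $w_j=\xi^j/\sum_{l=1}^r\xi^l$ for $1\le j\le r$.

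The network has $k$ *hubs*, $m-1$ *leaves* for each hub, $r$ *traps*, and $J$ *idle* nodes. Each leaf has weight $\Lambda$ to its hub, and each hub has weight $\Lambda w_j$ to trap $j$. We then add $1/\Lambda$ to the weight of every ordered pair of distinct nodes. Let $t=1$ and $\alpha=2J+2r+1$.

As $\Lambda\to\infty$, the error of each set $S$ converges to

$$a(S)\Phi(S)+2b(S),\qquad \Phi(S)=\sum_{\text{trap }j\notin S}w_j^p+\Big(\sum_{\text{trap }j\notin S}w_j\Big)^p.$$

Here $a(S)$ counts the follower hubs and their follower leaves, and $b(S)$ counts the follower traps and follower idle nodes. We analyze this limit. The comparisons that determine the greedy choices and feasibility are strict and finite in number, so they also hold for large finite $\Lambda$.

The set of hubs has error $2J+2r<\alpha$, so $k^*\le k$.

Suppose that $S$ consists of traps $1,\dots,j$, where $0\le j<r$. Since $w_r\ge\xi^r/r$, its error is at least

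$$kmw_r^p+2J\ge4r+2J>\alpha,$$

and the algorithm continues. Because $w_{l+1}=\xi w_l$, adding trap $j+1$ multiplies $\Phi$ by at most $\xi^p=1-1/k$. This reduces the error by at least $m\Phi(S)+2$. A hub reduces it by $m\Phi(S)$, a leaf by $\Phi(S)$, and an idle node by 2. Any later trap has a smaller weight $w_l$ and gives a strictly smaller reduction than trap $j+1$.

By induction, the algorithm selects all $r$ traps. Hence $|S'|/k^*\ge k$. The case $j=1$ also shows that $\hat\epsilon_{\max}>\alpha$.

Finally, as $k\to\infty$, we have $n=km+r+J=(1+o(1))J$ and $\ln n=k+O(\ln k)$. By (1), $\hat\epsilon_{\max}\le2n=(1+o(1))\alpha$. The ratio is thus at least $(1-o(1))\ln n$, and Theorem 4 gives the matching upper bound. ■

## V. Conclusion

We studied the minimum number of leaders needed to meet a convergence error bound at a deadline. When $\hat\epsilon_{\max}/\alpha$ is bounded by a constant greater than 1, the worst-case greedy ratio over all networks is $(1+o(1))\ln n$. Under a standard complexity assumption, every polynomial-time algorithm loses a power of $\ln n$ in this regime, even on undirected networks. For directed networks and unrestricted $\alpha$, no polylogarithmic ratio is possible unless P = NP. Both hardness results come from the finite deadline, which lets a single memoryless walk test many constraints through the same nodes.

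We have not determined whether the exponent $c$ in Theorem 3 can be raised to 1. The constructions also use nonuniform weights, and the unweighted case remains open.

## VI. Proof of Lemma 1

Let the game have $m$ edges. We first balance it. Replace each vertex $v$ by $\deg(v)$ copies, and replace each edge by all pairs of copies of its endpoints, with the same map. Each side now has $m$ vertices, and all degrees are at most $D^2$.

Let $\nu$ be the distribution on new edges that picks a uniform original edge and then uniform copies of its endpoints. Under $\nu$, each endpoint is uniform on its side, and each edge has probability at most $1/m$. A labeling that satisfies every original edge lifts to the copies. Conversely, choosing one random copy of each vertex shows that no labeling satisfies a set of edges whose $\nu$-measure exceeds the original value.

From now on we use the balanced game. Color its edges greedily with at most $2D^2$ colors, so that edges sharing a vertex have different colors.

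For each *layer* $y\in\{1,\dots,2R\}$, vertex $v$ and label $a$, create a gate $(y,v,a)$ at level $(y-1)R+a$. For each edge $f=(u,v)$, create a source $s_f$ with the color of $f$, and a sink.

Let $b_1,\dots,b_q$ be the labels in the image of $\pi_f$. In each layer $y$, the label $b_l$ has two *strands*. One is the single gate $(y,v,b_l)$. The other is the path through the gates $(y,u,a)$ with $\pi_f(a)=b_l$, in increasing order of $a$. The strands of $f$ are pairwise disjoint. Add the following arcs, all with the color of $f$:

- the arcs inside each strand;
- an arc from $s_f$ to the start of every strand of $b_1$;
- for $l<q$, an arc from the end of every strand of $b_l$ to the start of every strand of $b_{l+1}$ in a later layer;
- an arc from the end of every strand of $b_q$ to the sink of $f$.

All arcs increase the level. Gate levels are at most $2R^2$, and degrees are at most $4RD^2$, so this is a colored graph of order $d$. It has $N\le m(4R^2+2D^2)$ nodes, and hence $N/d\le m/2$. Set $k=4Rm$.

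Suppose that a labeling $\sigma$ satisfies every edge. Let $C$ consist of the $k$ gates $(y,v,\sigma(v))$. Since the edge coloring is proper, a path from $s_f$ in the color of $f$ uses only arcs created for $f$. To reach a sink, it must traverse a whole strand of each of $b_1,\dots,b_q$. One of these labels is $\sigma(v)=\pi_f(\sigma(u))$, and all of its strands meet $C$. Thus $C$ blocks every source.

Now suppose that the value is at most $\delta$, and let $C$ be a set of at most $\beta k$ gates. Write $C_y(v)=\{a:(y,v,a)\in C\}$. Say that layer $y$ *covers* $f=(u,v)$ if $\pi_f(a)\in C_y(v)$ for some $a\in C_y(u)$.

In a layer that does not cover $f$, every $b_l$ has a strand that avoids $C$. If there are at least $R$ such layers, we can use them in order for $b_1,\dots,b_q$, and $s_f$ is unblocked. So whenever $s_f$ is blocked, more than half of the layers cover $f$.

Assume that fewer than $m/2$ sources are unblocked. The edges with blocked sources then have $\nu$-measure greater than $1/2$. Choose $f=(u,v)$ from $\nu$ and, independently, a uniform layer $y$. Then $y$ covers $f$ with probability greater than $1/4$. Moreover,

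$$\mathbf E\big[|C_y(u)|+|C_y(v)|\big]=\frac{|C|}{2Rm}\le2\beta.$$

By Markov's inequality, the sum exceeds $16\beta$ with probability at most $1/8$. With probability greater than $1/8$, therefore, $y$ covers $f$ and $|C_y(u)|\,|C_y(v)|\le64\beta^2$.

Pick a uniform layer $y$, and label each vertex $v$ independently with a uniform element of $C_y(v)$, or arbitrarily if this set is empty. The expected $\nu$-measure of the satisfied edges exceeds $1/(512\beta^2)=\delta$, a contradiction. Hence at least $m/2\ge N/d$ sources are unblocked.

Finally, the set of all gates blocks every source, so it has more than $\beta k$ elements. This gives $\beta k<N$. ■
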